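\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Asymptotic Tracking at Order-optimal Slew Rate for a Class of Uncertain MIMO Systems with Time-varying Delay and Dead-zone Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers $n$th order MIMO systems with an unknown symmetric positive definite inertia matrix, unknown time-varying state delays, and unknown monotone, locally Lipschitz dead-zones of at least linear growth. A continuous state feedback that uses no plant data keeps the state and the inputs globally bounded and drives the tracking error to zero at any prescribed rate. For Lipschitz data and a design function $\ep(t)\to0$, the error is $O(\ep^{n+1})$ and the slew rate of the command is eventually $O(1/\ep)$. Moreover, the dead-zone output converges to the ideal input and has bounded variation per unit time. This trade-off has the optimal order for slew budgets of at most exponential growth, provided that the delays are bounded and the ideal input keeps crossing zero transversally in a channel with a dead-zone of positive width. In that case no bounded trajectory does better, even with an input computed from the exact model, and none tracks asymptotically at a bounded slew rate. For $\alpha$-H\"older signals and crossings of order $\alpha$, the optimal exponent is $n+\alpha$.
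\end{abstract}

\section{Introduction}

Manipulators, hydraulic drives and many other multiple-input-multiple-output (MIMO) systems are driven by actuators that ignore small commands, and their dynamics often depend on delayed states. Whenever the required force changes sign, the command has to travel across the whole dead-zone, and the actuator delivers nothing in the meantime. Accurate tracking therefore calls for fast commands, while fast commands tend to cause chattering and wear. This paper studies the conflict between the two when the plant, the delays and the dead-zones are all unknown.

The papers closest to this problem are \citet{Li15} and \citet{BIR21}. Earlier designs used an adaptive inverse of a piecewise linear dead-zone \citep{Tao94}, or obtained semiglobal stability \citep{Zhang07} or convergence to a residual set \citep{Hua08,Theo15}. For the class considered here, Theorem 3.1 of \citet{Li15} states global boundedness and asymptotic tracking. However, that controller is discontinuous and contains a term that is singular on the sliding surface. It also needs known regressors, known bounds on the delayed terms and on the dead-zone slopes, a known bound below one on the delay rate, and a smallness condition on the input coupling. The funnel controller of \citet{BIR21} achieves global asymptotic tracking without a model and with a bounded continuous input; see also \citet{BIR23}. It admits unknown control directions and internal dynamics, which are not treated here. However, its high-gain property can fail for coupled channels with unequal dead-zone slopes (see Section \ref{s:ex}), and its guarantee on the input concerns the amplitude only. Rate limits were treated by \citet{Trakas23} by relaxing the performance bound, and the input amplitude needed to maintain a given bound was studied by \citet{Dong26}. To our knowledge, none of these works answers the following questions. How fast must the command move to achieve a given accuracy through a dead-zone? Can a model-free controller attain this limit without making the actuator chatter?

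This paper answers both questions with a barrier feedback that acts on two time scales. Its main contributions are the following.

i) The conclusion of \citet{Li15} is obtained with a continuous feedback, at any prescribed rate, and for measurable delays. The inertia matrix need only be continuous, symmetric and positive definite, and none of the prior knowledge listed above is used.

ii) If the external signals and the delays are uniformly continuous and the delayed times tend to infinity, the dead-zone output converges to the ideal input. If the data are also Lipschitz, its variation per unit time is bounded.

iii) For such Lipschitz data, an error $O(R^{-(n+1)})$ is achieved with a slew rate that is eventually $O(R)$, where $R(t)\to\infty$ is chosen by the designer. For $\alpha$-H\"older signals with known $\alpha$, the exponent is $n+\alpha$.

iv) These orders are optimal for each individual plant with bounded delays whose ideal input keeps reversing across a dead-zone (Assumption \ref{a:rev}), when $R$ grows at most exponentially. The lower bound holds for all bounded trajectories, whether or not the input is causal.

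Contribution i) builds on known barrier techniques. The main advance lies in ii)--iv).

\section{Problem Statement and Assumptions}\label{s:sys}

The plant is described by
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x_k=x_{k+1},\qquad k=1,\dots,n-1,\\[2pt]
B(x)\dot x_n=F(x_\tau(t))+d(t)+u,\\[2pt]
y=x_1,\qquad u_i=D_i(v_i),\quad i=1,\dots,m,
\end{array}\right.
\end{equation}
where $x_k\in\R^m$, $x=(x_1,\dots,x_n)$ is the measured state, and
\[
x_\tau(t)=\big(x(t-\tau_1(t)),\dots,x(t-\tau_N(t))\big).
\]
Zero delays are allowed. The vector $v$ is the command, $u$ is the unmeasured dead-zone output, and $d$ is a disturbance. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|\cdot|_\infty$ for the maximum norm. The \emph{slew rate} is $|\dot v|$.

The control objective is to make the error $e=y_d-y$ tend to zero with bounded $x$, $v$ and $u$, and with as small a slew rate as possible. The functions $B$, $F$, $d$, $\tau_j$ and $D_i$ are unknown.

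\begin{assumption}\label{a:plant}
$B$ and $F$ are continuous, and $B(x)$ is symmetric positive definite for each $x$. The disturbance is measurable and bounded. The delays are measurable and satisfy $-\tau_0\le t-\tau_j(t)\le t$ for some $\tau_0\ge0$. The initial function is continuous on $[-\tau_0,0]$. The reference $y_d$ is of class $C^n$, and $y_d,\dots,y_d^{(n)}$ are bounded.
\end{assumption}

\begin{assumption}\label{a:dz}
Each $D_i$ is locally Lipschitz and nondecreasing, vanishes on an interval $[b_{il},b_{ir}]$ containing $0$, and satisfies $\liminf_{|\sigma|\to\infty}D_i(\sigma)/\sigma>0$.
\end{assumption}

\begin{remark}
These two assumptions cover the plants of \citet{Li15}. Indeed, their condition $\dot\tau_j\le\bar\tau_{max}<1$ gives $t-\tau_j(t)\ge-\tau_j(0)+(1-\bar\tau_{max})t$, and their slope bounds give Assumption \ref{a:dz}. If $B$ is known to be negative definite, multiply the second equation of (\ref{plant}) by $-1$ and reverse the sign of the command. This replaces $D_i(\sigma)$ by $-D_i(-\sigma)$, which again satisfies Assumption \ref{a:dz}.
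\end{remark}

Boundedness and asymptotic tracking will need nothing more. The next two assumptions are used for the finer estimates on the inputs.

\begin{assumption}\label{a:uc}
The functions $d$, $y_d^{(n)}$ and $\tau_j$ are uniformly continuous, and $t-\tau_j(t)\to\infty$.
\end{assumption}

\begin{assumption}\label{a:hol}
$B$ and $F$ are locally Lipschitz. For a known $\alpha\in(0,1]$ and an unknown $L$, each of $d$, $y_d^{(n)}$ and $\tau_j$ changes by at most $L|t-s|^\alpha$ between any two times with $|t-s|\le1$.
\end{assumption}

The case $\alpha=1$ is referred to as \emph{Lipschitz data}. Let $x_d=(y_d,\dots,y_d^{(n-1)})$, and define $x_{d,\tau}$ in the same way as $x_\tau$. The \emph{load} $w$ and the \emph{ideal input} $u^*$ are
\begin{equation}\label{load}
w=B(x)y_d^{(n)}-F(x_\tau)-d,\qquad u^*=B(x_d)y_d^{(n)}-F(x_{d,\tau})-d .
\end{equation}
Under Assumption \ref{a:uc}, $u^*$ is defined for large $t$ and is the input that sustains perfect tracking. With $G(t)=B^{-1}(x(t))$, equation (\ref{plant}) gives
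\begin{equation}\label{err}
e^{(n)}=G\,(w-u).
\end{equation}

The last assumption is needed only for the lower bound.

\begin{assumption}\label{a:rev}
The delays are bounded. For some channel $i$ with $b:=b_{ir}-b_{il}>0$, there are $\theta,r_0>0$, times $t_k\to\infty$ and signs $\varsigma_k\in\{-1,1\}$ such that
\[
\varsigma_k\,\sgn(t-t_k)\,u_i^*(t)\ge\theta|t-t_k|^\alpha\qquad\text{for }|t-t_k|\le r_0 .
\]
\end{assumption}

For $\alpha=1$, this inequality holds, for instance, if $u_i^*$ is periodic, of class $C^1$, and has a simple zero.

Since $D_i$ is flat on the dead-zone, the usual contraction estimates for high-gain loops are not available. They will be replaced by two lemmas. The first is a continuous-time counterpart of the theorem of \citet{ADW84} and \citet{Mesh96} that successive projections onto finitely many affine subspaces remain bounded; see also \citet{BT25}. The second is a forced, continuous-time counterpart of the finite-length theorem of \citet{GT19}. We prove both directly.

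\begin{lemma}\label{l:sup}
Let $G_0\in\R^{m\times m}$ be symmetric with eigenvalues in $[\gamma,\Gamma]$, $\gamma>0$. There is $K=K(m,\gamma,\Gamma)$ with the following property. If $r:[t_a,t_b]\to\R^m$ is absolutely continuous, $|p(s)|\le P$, and
\begin{equation}\label{signc}
\dot r_i\,(G_0r-p)_i\le0\quad\text{a.e.},\qquad i=1,\dots,m,
\end{equation}
then $\max_{[t_a,t_b]}|r|\le K(|r(t_a)|+P)$.
\end{lemma}

\begin{proof}
It suffices to treat $P>0$. Let $Q(r)=r^TG_0r$. For $\I\subseteq\{1,\dots,m\}$, let $r^\I$ minimize $Q$ among the vectors that agree with $r$ outside $\I$, and put $Q_\I(r)=Q(r^\I)$. The map $r\mapsto r^\I$ is linear, and $(G_0r^\I)_i=0$ for $i\in\I$. Hence
\[
\nabla Q_\I(r)=2G_0r^\I,\qquad Q(r)-Q_\I(r)=Q(r-r^\I).
\]
For $j\notin\I$, the vector $\zeta=r^\I-r^{\I\cup\{j\}}$ is supported in $\I\cup\{j\}$. Therefore
\[
Q_\I(r)-Q_{\I\cup\{j\}}(r)=Q(\zeta)=\zeta^TG_0r^\I=\zeta_j(G_0r^\I)_j .
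\]
Since $\gamma\zeta_j^2\le Q(\zeta)$, it follows that
\begin{equation}\label{gap}
|(G_0r^\I)_j|^2\ge\gamma\big(Q_\I(r)-Q_{\I\cup\{j\}}(r)\big).
\end{equation}
Define $c_0=0$, $c_{k+1}=c_k+(\sqrt{\Gamma c_k}+2)^2/\gamma$, and
\[
W(r)=\max_\I\big\{Q_\I(r)+c_{|\I|}P^2\big\}.
\]
Let $\I$ attain the maximum, let $k=|\I|$, and let $j\notin\I$. Comparison with the empty set gives $Q(r-r^\I)\le c_kP^2$, so
\[
|(G_0r-p)_j-(G_0r^\I)_j|\le(\sqrt{\Gamma c_k}+1)P .
\]
Comparison with $\I\cup\{j\}$ and (\ref{gap}) give
\[
|(G_0r^\I)_j|\ge\sqrt{\gamma(c_{k+1}-c_k)}\,P=(\sqrt{\Gamma c_k}+2)P .
\]
Thus $(G_0r-p)_j$ and $(G_0r^\I)_j$ are nonzero and have the same sign. By (\ref{signc}),
\[
\frac{d}{ds}Q_\I(r)=2\sum_{j\notin\I}(G_0r^\I)_j\,\dot r_j\le0 .
\]
The function $W(r(s))$ is absolutely continuous, and almost everywhere its derivative equals that of a maximizing term. It is therefore nonincreasing, and
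\[
\gamma|r(s)|^2\le W(r(s))\le W(r(t_a))\le\Gamma|r(t_a)|^2+c_mP^2 . \qedhere
\]
\end{proof}

\begin{lemma}\label{l:var}
Let $G_0$ and $K$ be as in Lemma \ref{l:sup}, and let $\Lambda(s)$ be a bounded measurable diagonal matrix with nonnegative entries. If $q$ is absolutely continuous on $[t_a,t_b]$ and $\dot q=-G_0\Lambda q+f$, then
\[
\int_{t_a}^{t_b}|\Lambda q|\,ds\le K\sqrt m\,\Big(|q(t_a)|+\int_{t_a}^{t_b}|f|\,ds\Big).
\]
\end{lemma}

\begin{proof}
Put $p_i=\sgn q_i$, and let $\psi$ solve $\dot\psi=\Lambda(G_0\psi-p)$ with $\psi(t_b)=0$. In reversed time, $\psi$ satisfies (\ref{signc}), so $|\psi|\le K\sqrt m$. Moreover,
\[
\frac{d}{ds}(\psi^Tq)=-p^T\Lambda q+\psi^Tf\le-|\Lambda q|+K\sqrt m\,|f| .
\]
Integration over $[t_a,t_b]$ completes the proof.
\end{proof}

\section{Control Design and Analysis}\label{s:design}

Fix $\alpha\in(0,1]$, equal to the exponent in Assumption \ref{a:hol} whenever that assumption is used. Call a $C^2$ function $\ep$ on $[0,\infty)$ \emph{admissible} if
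\begin{equation}\label{adm}
0<\ep\le1,\qquad-\frac1{4n}\le\dot\ep\le0,\qquad|\ddot\ep|\le1,\qquad\lim_{t\to\infty}\ep(t)=0 .
\end{equation}
An example is $\ep(t)=\exp(-t/(4n))$. Every positive continuous function lies above an admissible one, obtained by joining sufficiently small decreasing values at the integers with a fixed smooth step.

Fix also $T_0>0$ and a nondecreasing $C^n$ function $\chi$ such that $\chi^{(j)}(0)=0$ for $0\le j<n$, $\chi(t)>0$ for $t>0$, and $\chi(t)=1$ for $t\ge T_0$. Define the scaled errors and the filtered error by
\begin{equation}\label{xi}
\xi_j=\frac{(\chi e)^{(j)}}{\ep^{\,n+\alpha-j}}\quad(0\le j\le n),\qquad
z=\sum_{j=0}^{n-1}\binom{n-1}{j}\xi_j .
\end{equation}
The vector $z$ is a known continuous function of $(t,x)$, and $z(0)=0$ for every initial state. The controller is
\begin{equation}\label{ctrl}
v_i=\frac{z_i}{1-z_i^2},\qquad i=1,\dots,m,\qquad z\in(-1,1)^m .
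\end{equation}

\begin{remark}
The barrier in (\ref{ctrl}) comes from funnel and prescribed performance control \citep{IRS02,BR14}, and $\chi$ is a shifting function in the sense of \citet{Song18}. What is specific here is the scaling (\ref{xi}). The filter evolves on the time scale $\ep$, which is the time allotted to crossing a dead-zone. The loop through the actuators evolves on the shorter scale
\[
\delta=\ep^{1+\alpha}.
\]
\end{remark}

Differentiating (\ref{xi}) gives
\begin{align}
\ep\dot\xi_j&=\xi_{j+1}-(n+\alpha-j)\dot\ep\,\xi_j,\qquad0\le j<n,\label{dxi}\\
\delta\dot z&=(\chi e)^{(n)}+\ep^\alpha g,\label{dz}
\end{align}
where
\begin{equation}\label{g}
g=\sum_{j=0}^{n-2}\binom{n-1}{j}\xi_{j+1}-\dot\ep\sum_{j=0}^{n-1}\binom{n-1}{j}(n+\alpha-j)\xi_j .
\end{equation}

In closed loop $u=h(z)$, where $h_i(\sigma)=D_i(\sigma/(1-\sigma^2))$. Each $h_i$ is locally Lipschitz and nondecreasing, vanishes at $0$, and maps $(-1,1)$ onto $\R$. In particular,
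\begin{equation}\label{mono}
\dot u_i\,\dot z_i\ge0\quad\text{a.e.}
\end{equation}
along solutions. For $a\in(-1,1)^m$, consider the integral function of Lur'e type
\[
V_a(z)=\sum_{i=1}^m\int_{a_i}^{z_i}\big(h_i(\sigma)-h_i(a_i)\big)\,d\sigma .
\]
It satisfies
\begin{equation}\label{V}
\nabla V_a(z)=h(z)-h(a),\qquad0\le V_a(z)\le2\sqrt m\,|h(z)-h(a)| .
\end{equation}
By the growth condition in Assumption \ref{a:dz}, $V_0(z)\to\infty$ as $|z|_\infty\to1$.

The analysis proceeds in five steps. Assumptions \ref{a:plant} and \ref{a:dz} are in force throughout.

\step{Step 1: global boundedness.}
The closed loop is a retarded equation that satisfies the Carath\'eodory conditions on the domain $|z|_\infty<1$. Hence it has a solution, and every solution has a maximal extension \citep[Chapter 2]{Hale93}. Fix a maximal solution, defined for $t<t_f$. Uniqueness is not needed.

Put $\eta_k=\sum_{j=0}^k\binom kj\xi_j$ for $0\le k<n$, so that $\eta_{n-1}=z$, and put $\eta_{-1}=0$. From (\ref{dxi}) and the identity $\sum_j j\binom kj\xi_j=k(\eta_k-\eta_{k-1})$, we get
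\begin{equation}\label{deta}
\ep\dot\eta_k=\eta_{k+1}-\eta_k-\dot\ep\,\big[(n+\alpha-k)\eta_k+k\eta_{k-1}\big],\qquad0\le k\le n-2 .
\end{equation}
We claim that $|\eta_k|_\infty<2^{n-1-k}$ on $[0,t_f)$ for $0\le k<n$. This is true at $t=0$, and it is always true for $k=n-1$. At a first time of failure, some component of some $\eta_k$ with $k\le n-2$ has modulus $\beta=2^{n-1-k}$. By (\ref{deta}), $\ep$ times the derivative of this modulus is at most
\[
\frac\beta2-\beta+\frac{n+\alpha+k}{4n}\,\beta<0,
\]
which is impossible at such a time. This proves the claim. Since $\xi_j=\sum_{k}(-1)^{j-k}\binom jk\eta_k$, we obtain
\begin{equation}\label{xib}
|\xi_j|_\infty\le2^{n-1}(3/2)^j\le3^{n-1},\qquad0\le j<n .
\end{equation}
In particular, $|g|$ is bounded by a constant that depends only on $m$ and $n$.

Choose $t_1\in(0,t_f)$. On $[t_1,t_f)$ we have $\chi\ge\chi(t_1)>0$, so (\ref{xib}) bounds $e,\dots,e^{(n-1)}$. Thus $x$ is bounded on $[-\tau_0,t_f)$, $w$ and $G$ are bounded, and $G$ is uniformly positive definite. By (\ref{err}) and (\ref{dz}), $\delta\dot z+\chi Gu$ is bounded. Hence there are $\kappa_1,\kappa_2>0$ such that, almost everywhere on $[t_1,t_f)$,
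\begin{equation}\label{dV0}
\delta\dot V_0\le-\kappa_1|u|^2+\kappa_2|u| .
\end{equation}
By (\ref{V}), the right-hand side is negative whenever $V_0>2\sqrt m\,\kappa_2/\kappa_1$. So $V_0$ is bounded, and $z$ stays in a compact subset of $(-1,1)^m$. It follows that $v$, $u$ and $\dot x$ are bounded. If $t_f$ were finite, the solution would have a limit inside the domain and could be continued. Hence $t_f=\infty$.

\step{Step 2: convergence of the dead-zone output.}
Let Assumption \ref{a:uc} hold as well. In Steps 2--5, $C$ and $c$ denote positive constants that depend only on the plant, $y_d$ and $\alpha$. All estimates are for large times, and only the meaning of ``large'' depends on the solution and on $\ep$ and $\chi$.

By (\ref{xib}), $x-x_d\to0$. So the current and delayed states eventually lie in the ball of radius $1+\sup|x_d|$. Then $|w|\le C$, and the eigenvalues of $G$ lie in an interval $[\gamma,\Gamma]\subset(0,\infty)$ determined by this ball. Also $\chi=1$, so
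\begin{equation}\label{dz2}
\delta\dot z=G(w-u)+\ep^\alpha g .
\end{equation}
Now (\ref{dV0}) holds with $\kappa_1=\gamma$ and $\kappa_2=C$. As $\delta\le1$, we have $\dot V_0\le-1$ whenever $V_0\ge C$. Thus eventually $V_0\le C$, and
\begin{equation}\label{unif}
|z|_\infty\le1-c,\qquad|u|+|\dot x|\le C,\qquad|\dot v|\le C|\dot z| .
\end{equation}
Consequently $w$ and $G$ are uniformly continuous on a half-line, and $z$ is of class $C^1$ there.

Fix a large $t$, and write
\[
\ep_t=\ep(t),\qquad J=[t-\ep_t,t],\qquad\omega(t)=\max_{s\in J}|w(s)-w(t)| .
\]
By (\ref{adm}), $\ep_t\le\ep\le\frac54\ep_t$ and $\delta\le2\ep_t^{1+\alpha}$ on $J$. With $r(s)=u(s)-w(t)$, equation (\ref{dz2}) becomes
\begin{equation}\label{frozen}
\delta\dot z=-Gr+p,\qquad|p|\le P:=C\big(\omega(t)+\ep_t^\alpha\big)\quad\text{on }J .
\end{equation}

We first show that $r$ is small at some time in $J$, adapting the decay estimate for convex gradient flows \citep{Brezis73}. Put
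\[
\rho=\big(2P+17\sqrt m\,\ep_t^\alpha\big)/\gamma,
\]
and suppose that $|r|>\rho$ on all of $J$. Choose $a$ with $h(a)=w(t)$, so that $\nabla V_a=r$. Then $\delta\dot V_a\le-\gamma|r|^2+P|r|\le-\gamma|r|^2/2$, and (\ref{V}) gives
\[
\dot V_a\le-\frac{\gamma}{4\ep_t^{1+\alpha}}\max\Big\{\frac{V_a^2}{4m},\ \rho^2\Big\}.
\]
The first term in the maximum forces $V_a\le32m\ep_t^\alpha/\gamma$ at the midpoint of $J$. The second forces a further decrease, on the second half of $J$, of at least
\[
\frac{\gamma\rho^2}{8\ep_t^\alpha}\ge\frac{289\,m\,\ep_t^\alpha}{8\gamma}>\frac{32\,m\,\ep_t^\alpha}{\gamma}.
\]
This contradicts $V_a\ge0$. Hence $|r(s_0)|\le\rho$ for some $s_0\in J$.

We next show that $r$ stays small up to time $t$. By (\ref{mono}) and (\ref{frozen}), $\dot r_i(Gr-p)_i\le0$ almost everywhere. This is (\ref{signc}) with $G_0=G(t)$ and with $p$ replaced by $p+(G_0-G)r$. For $r_{\max}=\max_{[s_0,t]}|r|$, Lemma \ref{l:sup} gives
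\[
r_{\max}\le K\Big(\rho+P+r_{\max}\max_J|G-G_0|\Big).
\]
For large $t$ we have $K\max_J|G-G_0|\le1/2$, so $r_{\max}\le2K(\rho+P)$. Together with (\ref{err}), this yields
\begin{equation}\label{key}
|u(t)-w(t)|+|e^{(n)}(t)|\le C\big(\omega(t)+\ep(t)^\alpha\big).
\end{equation}
Uniform continuity gives $\omega(t)\to0$, and $x-x_d\to0$ gives $w-u^*\to0$. Thus $e^{(n)}\to0$ and $u-u^*\to0$.

\step{Step 3: slew rate.}
Let Assumption \ref{a:hol} hold as well. By (\ref{unif}), for large $s$ and $t$ with $|t-s|\le1$,
\[
|x(t-\tau_j(t))-x(s-\tau_j(s))|\le C|t-s|^\alpha .
\]
Hence $|w(t)-w(s)|\le C|t-s|^\alpha$ and $\omega(t)\le C\ep(t)^\alpha$. Now (\ref{key}), (\ref{dz2}) and (\ref{unif}) give
\begin{equation}\label{slew}
|u-w|+|e^{(n)}|+\delta|\dot z|\le C\ep^\alpha,\qquad|\dot v|\le C/\ep .
\end{equation}

\step{Step 4: variation of the dead-zone output.}
Suppose in addition that $\alpha=1$. Then $|\dot w|+|\dot G|\le C$ almost everywhere. Put $q=\ep^2\dot z$, so that $|q|\le C\ep$. By (\ref{dz2}), $q$ is locally Lipschitz and
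\begin{equation}\label{dq}
\dot q=-G\dot u+f,\qquad f=\dot G(w-u)+G\dot w+\dot\ep g+\ep\dot g .
\end{equation}
By (\ref{slew}), $|\xi_n|\le C$. Then (\ref{dxi}) bounds $\ep\dot\xi_j$ for all $j<n$, and (\ref{g}) and (\ref{adm}) give $|\ep\dot g|\le C$. Hence $|f|\le C$.

Since $h_i$ is nondecreasing and locally Lipschitz, we can write $\dot u=\Lambda q$ with $\Lambda$ diagonal, nonnegative, measurable and locally bounded. Choose $\ell_0>0$, depending only on the constants above, so that $G$ changes by at most $1/(2K\sqrt m)$ over any interval of length at most $\ell_0$. On such an interval $[t_a,t_b]$, apply Lemma \ref{l:var} with $G_0=G(t_a)$ and with the forcing $f+(G_0-G)\dot u$. The result is
\[
\int_{t_a}^{t_b}|\dot u|\,ds\le C\big(\ep(t_a)+t_b-t_a\big)+\frac12\int_{t_a}^{t_b}|\dot u|\,ds .
\]
Any interval $[t,t']$ splits into at most $1+(t'-t)/\ell_0$ such intervals. Summing and using $\ep\le1$, we obtain
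\begin{equation}\label{tv}
\int_t^{t'}|\dot u|\,ds\le C\big(t'-t+\ep(t)\big).
\end{equation}

\step{Step 5: motion of the command away from reversals.}
Suppose further that
\begin{equation}\label{extra}
\begin{gathered}
\tau_j\le\bar\tau,\qquad|\dot\ep|\le\nu\ep,\\
D_i'\ge k_0\ \text{ a.e.\ outside }[b_{il},b_{ir}],\quad i=1,\dots,m,
\end{gathered}
\end{equation}
for some positive constants $\bar\tau$, $\nu$ and $k_0$. By (\ref{xib}), for large $t$,
\[
|w(t)-u^*(t)|\le C\ep(t-\bar\tau)^2\le C\exp(2\nu\bar\tau)\,\ep_t^2\le\ep_t .
\]
With (\ref{slew}) and $|\dot w|\le C$, this gives $|u(s)-u^*(t)|\le C_1\ep_t$ for $s\in J$, where $C_1$ is a constant of the same kind as $C$.

Assume that $\min_i|u_i^*(t)|>C_1\ep_t$. Then every $v_i$ stays outside its dead-zone on $J$. Since $dv_i/dz_i\ge1$, we have $q^T\dot u\ge k_0|q|^2/\ep^2$ there. By (\ref{dq}), the function $E=q^TB(x)q$ satisfies
\[
\dot E\le-\frac{2k_0}{\ep^2}|q|^2+C|q|\le-\frac{c}{\ep_t^2}E+C\ep_t^2\quad\text{a.e.\ on }J .
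\]
Integration over $J$ gives $E(t)\le C\ep_t^2\exp(-c/\ep_t)+C\ep_t^4\le C\ep_t^4$. Hence $|\dot z(t)|\le C$ and $|\dot v(t)|\le C$.

Finally, suppose that for some $\mu>0$, all large $t$ and all $\lambda>0$,
\begin{equation}\label{trans}
\operatorname{meas}\big\{s\in[t,t+1]:\ \min_i|u_i^*(s)|\le\lambda\big\}\le\mu\lambda .
\end{equation}
Then $|\dot v|\le C$ on $[t,t+1]$ outside a set of measure at most $\mu C_1\ep_t$. On that set, $|\dot v|\le C\exp(\nu)/\ep_t$ by (\ref{slew}). So $\int_t^{t+1}|\dot v|\,ds$ is bounded for large $t$.

\medskip
Steps 1--5 prove the five parts of the first main result.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:plant} and \ref{a:dz} hold, and let $\ep$ be admissible. For every initial function, the closed loop (\ref{plant}), (\ref{ctrl}) has a solution. Every maximal solution exists for all $t\ge0$ and has the following properties.
\begin{enumerate}
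\item[(i)] The signals $x$, $v$ and $u$ are continuous and bounded, and
\[
|e^{(j)}(t)|_\infty\le3^{n-1}\ep(t)^{n+\alpha-j},\qquad t\ge T_0,\quad0\le j<n .
\]
\item[(ii)] If Assumption \ref{a:uc} also holds, then $e^{(n)}\to0$ and $u-u^*\to0$.
\item[(iii)] If Assumptions \ref{a:uc} and \ref{a:hol} also hold, then for all large $t$,
\[
|e^{(n)}(t)|\le C_*\ep(t)^\alpha,\qquad|\dot v(t)|\le C_*/\ep(t).
\]
\item[(iv)] If the hypotheses of (iii) hold with $\alpha=1$, then for all large $t$ and all $t'\ge t$,
\[
\int_t^{t'}|\dot u|\,ds\le C_*\big(t'-t+\ep(t)\big).
\]
\item[(v)] If the hypotheses of (iv) and (\ref{extra}) hold, then $|\dot v(t)|\le C_*$ at every large $t$ with $\min_i|u_i^*(t)|>C_*\ep(t)$. If (\ref{trans}) holds too, then $\limsup_{t\to\infty}\int_t^{t+1}|\dot v|\,ds<\infty$.
\end{enumerate}
The constant $C_*\ge1$ depends only on the plant, $y_d$ and $\alpha$. It does not depend on $\ep$, $\chi$ or the initial function.
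\end{theorem}

\begin{remark}
Part (i) contains the conclusion of Theorem 3.1 of \citet{Li15} and adds an arbitrary prescribed rate. Parts (ii) and (iv) exclude persistent chattering of the dead-zone output, and they require nothing of the zeros of $u^*$. For $n=\alpha=1$, part (iii) bounds $\dot e$ by a multiple of the square root of the funnel width. An estimate of this kind for a scalar differentiator appears in \citet{Gk26}.
\end{remark}

We now show that the relation between (i) and (iii) cannot be improved. Call a $C^2$ function $R:[0,\infty)\to[1,\infty)$ a \emph{slew budget} if, for some $\nu>0$,
\begin{equation}\label{budget}
0\le\dot R\le\nu R,\qquad|\ddot R|\le\nu R,\qquad\lim_{t\to\infty}R(t)=\infty .
\end{equation}
Budgets may grow exponentially. They may also grow arbitrarily slowly, as one sees by placing smooth unit steps far apart.

Let Assumptions \ref{a:plant}--\ref{a:rev} hold. Let $(x,v)$ be any bounded trajectory of (\ref{plant}) on $[0,\infty)$ such that $v$ is locally Lipschitz and $|\dot v|\le R$ almost everywhere for large $t$. No feedback law is assumed, and constants may now depend on the trajectory. We bound
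\[
M=\limsup_{t\to\infty}R(t)^{n+\alpha}|e(t)|
\]
from below, and may suppose that $M<\infty$.

By (\ref{err}), $e^{(n)}$ is continuous and bounded. Taylor's formula and the equivalence of norms on polynomials of degree less than $n$ give, for $j<n$ and $\ell>0$,
\[
|e^{(j)}(t)|\le C\Big(\ell^{-j}\max_{[t,t+\ell]}|e|+\ell^{\,n-j}\max_{[t,t+\ell]}|e^{(n)}|\Big).
\]
Take $\ell=\lambda/R(t)$ with $0<\lambda\le1$. For large $t$ this yields
\[
R(t)|e^{(j)}(t)|\le C\big(\lambda^{-n}R(t)^{-\alpha}+\lambda\big).
\]
Letting $t\to\infty$ and then $\lambda\to0$ shows that $x-x_d=o(1/R)$. The delays are bounded, $B$ and $F$ are locally Lipschitz, and $\dot R\le\nu R$. Therefore
\begin{equation}\label{small}
w-u^*=o(1/R).
\end{equation}

On $[t,t+\lambda/R(t)]$, the command changes by at most $\lambda\exp(\nu)$. Since $G$ and $w$ are uniformly continuous and each $D_i$ is Lipschitz on the range of $v_i$, (\ref{err}) shows that $e^{(n)}$ changes there by at most $C\lambda+o(1)$. Its mean over this interval is $o(1)$, because $e^{(n-1)}=o(1/R)$. As $\lambda$ is arbitrary,
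\begin{equation}\label{conv}
e^{(n)}\to0,\qquad u-u^*\to0 .
\end{equation}

Consider the channel $i$ of Assumption \ref{a:rev}. By (\ref{conv}), $u_i(t_k-r_0)$ and $u_i(t_k+r_0)$ are nonzero and of opposite signs for large $k$. So there is an interval $[s_k,s_k']\subset[t_k-r_0,t_k+r_0]$ on which $v_i$ stays in the dead-zone and passes from one edge to the other. Put $\ell_k=b/(2R(s_k))$. For large $k$,
\[
\int_{s_k}^{s_k+\ell_k}R\,ds\le\frac b2\exp(\nu\ell_k)<b .
\]
Hence $s_k+\ell_k<s_k'$, and $u_i=0$ on $[s_k,s_k+\ell_k]$. One of the two outer quarters of this interval, call it $J_k$, lies at distance at least $\ell_k/4$ from $t_k$.

Let $\phi(t)$ be the $i$th component of $B(x(s_k))e(t)$. On $J_k$ we have $B(x(t))-B(x(s_k))=O(\ell_k)$. Thus (\ref{err}), (\ref{small}) and (\ref{conv}) give $\phi^{(n)}=u_i^*+o(\ell_k)$ uniformly on $J_k$. By Assumption \ref{a:rev},
\[
|\phi^{(n)}|\ge(\theta-o(1))\,(\ell_k/4)^\alpha\quad\text{on }J_k .
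\]
The $n$th finite difference of $\phi$ over $J_k$, with step $\ell_k/(4n)$, equals $(\ell_k/(4n))^n$ times a value of $\phi^{(n)}$ on $J_k$. Its modulus is also at most $2^n\max_{J_k}|\phi|$. Hence
\[
\max_{J_k}|\phi|\ge(\theta-o(1))\Big(\frac{\ell_k}{8n}\Big)^{n+\alpha}.
\]
Put $\bar B=\sup_t|B(x_d(t))|$. On $J_k$ we have $|\phi|\le(\bar B+o(1))|e|$ and $R\,\ell_k\ge b/2$. We conclude that
\begin{equation}\label{lower}
\limsup_{t\to\infty}R(t)^{n+\alpha}|e(t)|\ \ge\ \frac{\theta}{\bar B}\Big(\frac{b}{16n}\Big)^{n+\alpha}.
\end{equation}
This leads to the second main result.

\begin{theorem}\label{t:opt}
Let Assumptions \ref{a:plant}--\ref{a:rev} hold, and let $R$ be a slew budget.
\begin{enumerate}
\item[(i)] Every bounded trajectory $(x,v)$ of (\ref{plant}), with $v$ locally Lipschitz and $|\dot v|\le R$ a.e.\ for large $t$, satisfies (\ref{lower}).
\item[(ii)] There is an admissible $\ep$ that equals $C_*/R$ for large $t$. With this choice, every maximal solution of (\ref{plant}), (\ref{ctrl}) satisfies $|\dot v|\le R$ for large $t$, and
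\[
\limsup_{t\to\infty}R(t)^{n+\alpha}|e(t)|\le3^{n-1}\sqrt m\,C_*^{\,n+\alpha}.
\]
\item[(iii)] No bounded trajectory $(x,v)$ of (\ref{plant}) with a globally Lipschitz command has $e(t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) was shown above. By (\ref{budget}), $C_*/R$ is nonincreasing and tends to zero together with its first two derivatives. Flattening it on a long enough initial interval therefore gives an admissible $\ep$, and (ii) follows from parts (i) and (iii) of Theorem \ref{t:main}. For (iii), suppose that $e\to0$, and choose a budget that grows so slowly that $R^{n+\alpha}|e|\to0$. Since $\dot v$ is bounded, $|\dot v|\le R$ for large $t$. This contradicts (i).
\end{proof}

\begin{remark}
The constant $C_*$ enters the design only if a given budget must be met exactly. A choice such as $\ep(t)=\exp(-t/(4n))$ uses no plant data. Since $C_*/\ep$ is then a slew budget, Theorem \ref{t:opt} shows that the resulting error has the optimal order for that budget.
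\end{remark}

\begin{remark}
The slew bounds hold after a transient whose length depends on the solution. Also, as in other asymptotic funnel designs, the coefficients in (\ref{xi}) grow without bound, so the results assume exact state measurements. Robustness to measurement noise is not claimed.
\end{remark}

\section{Illustrative Examples}\label{s:ex}

The examples in this section are analytical. For $n=2$ and $\alpha=1$, take $\ep(t)=\exp(-t/8)$. For $t\ge T_0$ the controller is
\begin{equation}\label{ex}
z=\frac{e}{\ep^3}+\frac{\dot e}{\ep^2},\qquad v_i=\frac{z_i}{1-z_i^2}.
\end{equation}

Consider first the 2-DOF manipulator of \citet{Li15}, with their periodic delays and reference and their piecewise linear dead-zones. Its inertia matrix is smooth and symmetric, with $b_{22}=m_2l_2^2>0$ and
\[
\det B=m_2l_1^2l_2^2\,(m_1+m_2\sin^2q_2)>0 .
\]
The gravity terms can be included in $F$ with zero delay. Thus Assumptions \ref{a:plant}--\ref{a:hol} hold for all positive masses and lengths. By Theorem \ref{t:main}, the single law (\ref{ex}) gives $|e(t)|_\infty\le3\exp(-3t/8)$ for $t\ge T_0$, at a slew rate $O(\exp(t/8))$. The delivered torque converges to the ideal torque and has bounded variation per unit time.

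In the second example the lower bound can be computed. Let $m=n=2$, $y_d=0$, and
\[
B^{-1}=\begin{bmatrix}1&0.9\\0.9&1\end{bmatrix},\qquad d(t)=-\begin{bmatrix}\sin t\\ \cos t\end{bmatrix}.
\]
Let $F$ be any locally Lipschitz function with $F(0)=0$, and let the delays be bounded and Lipschitz. Let both dead-zones have width $b>0$, with outer slopes $1$ in the first channel and $9$ in the second.

The difference between $(D_1(v_1),D_2(v_2))$ and $(v_1,9v_2)$ is bounded, and the form
\[
v^TB^{-1}\operatorname{diag}[1,9]\,v=v_1^2+9v_1v_2+9v_2^2
\]
is indefinite. For a unit vector $v$ on which this form vanishes, $v^TB^{-1}(D_1(sv_1),D_2(sv_2))^T$ is bounded over $s\in\R$. So this plant does not have the high-gain property of \citet[Definition 1.2]{BIR21}.

Here $u^*=(\sin t,\cos t)$, so Assumption \ref{a:rev} holds with $i=1$, $t_k=k\pi$, $r_0=\pi/2$ and $\theta=2/\pi$. Conditions (\ref{extra}) and (\ref{trans}) also hold. All five parts of Theorem \ref{t:main} therefore apply, and both $u$ and $v$ have bounded variation per unit time. Since $\bar B=10$, every bounded trajectory that respects a slew budget $R$ satisfies
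\[
\limsup_{t\to\infty}R(t)^3|e(t)|\ge\frac1{5\pi}\Big(\frac b{32}\Big)^3 .
\]
Replacing $\sin t$ by $\sgn(\sin t)|\sin t|^\alpha$ in $d$ gives, for each $\alpha\in(0,1)$, a plant whose optimal exponent is $2+\alpha$.

\section{Conclusions}

A continuous model-free feedback has been given for MIMO systems with a symmetric positive definite inertia matrix, time-varying state delays and monotone dead-zones. It achieves global boundedness and asymptotic tracking at a prescribed rate. For Lipschitz data, it also recovers the ideal input with bounded variation per unit time. When the delays are bounded and the ideal input keeps reversing transversally across a dead-zone, a slew budget $R$ permits an error of order $R^{-(n+1)}$ and no better, even with complete knowledge of the plant. Adaptation to an unknown H\"older exponent and the effect of measurement noise are not addressed here.

\begin{thebibliography}{99}

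\bibitem[Aharoni et al.(1984)]{ADW84}
Aharoni, R., Duchet, P., \& Wajnryb, B. (1984). Successive projections on hyperplanes. \emph{J. Math. Anal. Appl.}, 103, 134--138.

\bibitem[Bauschke and Tung(2025)]{BT25}
Bauschke, H. H., \& Tung, T. T. (2025). On a result by Meshulam. arXiv:2506.22553.

\bibitem[Bechlioulis and Rovithakis(2014)]{BR14}
Bechlioulis, C. P., \& Rovithakis, G. A. (2014). A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. \emph{Automatica}, 50, 1217--1226.

\bibitem[Berger et al.(2021)]{BIR21}
Berger, T., Ilchmann, A., \& Ryan, E. P. (2021). Funnel control of nonlinear systems. \emph{Math. Control Signals Systems}, 33, 151--194.

\bibitem[Berger et al.(2023)]{BIR23}
Berger, T., Ilchmann, A., \& Ryan, E. P. (2023). Funnel control -- a survey. arXiv:2310.03449.

\bibitem[Brezis(1973)]{Brezis73}
Brezis, H. (1973). \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland.

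\bibitem[Dong et al.(2026)]{Dong26}
Dong, Y., Guo, Z., \& Berger, T. (2026). Prescribed-performance tracking under limited and degraded actuation. arXiv:2611.40837.

\bibitem[Gkesoulis et al.(2026)]{Gk26}
Gkesoulis, A. K., Psillakis, H. E., Karras, G. C., Bechlioulis, C. P., \& Valavanis, K. P. (2026). On prescribed performance differentiation and output-feedback tracking control of uncertain Euler--Lagrange systems. arXiv:2611.35947.

\bibitem[G\"unt\"urk and Thao(2019)]{GT19}
G\"unt\"urk, C. S., \& Thao, N. T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.

\bibitem[Hale and Verduyn Lunel(1993)]{Hale93}
Hale, J. K., \& Verduyn Lunel, S. M. (1993). \emph{Introduction to Functional Differential Equations}. Springer.

\bibitem[Hua et al.(2008)]{Hua08}
Hua, C.-C., Wang, Q.-G., \& Guan, X.-P. (2008). Adaptive tracking controller design of nonlinear systems with time delays and unknown dead-zone input. \emph{IEEE Trans. Automat. Control}, 53, 1753--1759.

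\bibitem[Ilchmann et al.(2002)]{IRS02}
Ilchmann, A., Ryan, E. P., \& Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7, 471--493.

\bibitem[Li et al.(2015)]{Li15}
Li, Z., Chen, Z., Fu, J., \& Sun, C. (2015). Direct adaptive controller for uncertain MIMO dynamic systems with time-varying delay and dead-zone inputs. arXiv:1506.07619.

\bibitem[Meshulam(1996)]{Mesh96}
Meshulam, R. (1996). On products of projections. \emph{Discrete Math.}, 154, 307--310.

\bibitem[Song and Zhou(2018)]{Song18}
Song, Y.-D., \& Zhou, S. (2018). Tracking control of uncertain nonlinear systems with deferred asymmetric time-varying full state constraints. \emph{Automatica}, 98, 314--322.

\bibitem[Tao and Kokotovi\'c(1994)]{Tao94}
Tao, G., \& Kokotovi\'c, P. V. (1994). Adaptive control of plants with unknown dead-zones. \emph{IEEE Trans. Automat. Control}, 39, 59--68.

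\bibitem[Theodorakopoulos and Rovithakis(2015)]{Theo15}
Theodorakopoulos, A., \& Rovithakis, G. A. (2015). Guaranteeing preselected tracking quality for uncertain strict-feedback systems with deadzone input nonlinearity and disturbances via low-complexity control. \emph{Automatica}, 54, 135--145.

\bibitem[Trakas and Bechlioulis(2023)]{Trakas23}
Trakas, P. S., \& Bechlioulis, C. P. (2023). Robust adaptive prescribed performance control for unknown nonlinear systems with input amplitude and rate constraints. \emph{IEEE Control Systems Letters}, 7, 1801--1806.

\bibitem[Zhang and Ge(2007)]{Zhang07}
Zhang, T. P., \& Ge, S. S. (2007). Adaptive neural control of MIMO nonlinear state time-varying delay systems with unknown dead-zones and gain signs. \emph{Automatica}, 43, 1021--1033.

\end{thebibliography}

\end{document}
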